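# Monotone Stochastic Optimization from Censored Observational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Auction design, capacity control, Pandora's problem and stochastic knapsack all seek a good policy for $N$ independent random inputs, and in each of them better inputs can only help. The general learning theory of such monotone problems requires either complete samples or the freedom to experiment. Historical logs provide neither, since they omit most inputs and censor the rest. We show that such logs suffice whenever they cover, one item at a time, the observations that a good policy would make. Our algorithm calls a monotone planner once, on a pessimistic Kaplan–Meier estimate. Its suboptimality is $\widetilde O(\sqrt{\kappa})$, where $\kappa$ is a sum of item-wise coverage ratios. The bound is independent of the support sizes, allows approximate planners, and is minimax optimal up to logarithmic factors. For complete samples we also determine the logarithms. The sample complexity of strongly monotone problems, previously known to be $\widetilde\Theta(N/\epsilon^2)$, is $\Theta\big((N\log(eN)+\log(1/\delta))/\epsilon^2\big)$.

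## 1 Introduction

Many decision problems involve independent random quantities, such as bidders' values, demands of fare classes, or running times of jobs. Their policies are adaptive and can have exponentially many states. Guo et al. (2021) showed that one structural property makes them learnable. A problem is *strongly monotone* if the policy that is optimal for one distribution does at least as well under every distribution that dominates it. Every such problem can be solved to accuracy $\epsilon$ from $\widetilde O(N/\epsilon^2)$ complete samples, whatever the supports.

Complete samples are rarely available. An auctioneer sees only the bids that clear the reserve. An airline sees demand only up to its booking limit, and a scheduler sees a running time only up to its time-out. What was observed about one item may also depend on the outcomes of the others. Parts of the input distribution are then unidentifiable, however long the log is. Online algorithms collect the missing data themselves (Agarwal et al., 2024; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026), but an offline learner cannot. This leads to our question:

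> *What must a censored log contain for a monotone problem to be learnable, and at what rate can it then be learned?*

There are two difficulties. First, the learner must be cautious about poorly observed items while paying only for those that a good policy uses. Second, confidence intervals for individual outcome probabilities incur a cost that grows with the support size, so the uncertainty about each item must be handled as a whole.

### 1.1 Contributions

**Problem formulation.** We model both policies and data collection as decision trees that reveal each item level by level. This covers complete samples, semi-bandit logs, lost sales, time-outs and winner-only auction records. For a comparator policy $\pi$, the coefficient $\kappa(\pi)$ sums one coverage ratio per item. It can be small even if no two items are ever observed together.

**Algorithm design and analysis.** Pessimistic Kaplan–Meier (PKM) competes with every policy $\pi$ up to $\widetilde O(\sqrt{\kappa(\pi)})$ (Theorem 5.1). It does not know the logging policy or $\kappa$. For probing problems with free disposal, any approximation algorithm can serve as its planner (Proposition 3.1).

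**Lower bounds and the exact rate.** The dependence on $\kappa$ is necessary for every profile of item counts (Theorem 5.3). With complete samples, our upper and lower bounds agree up to constants in $N$, $\epsilon$ and $\delta$ (Corollary 5.4). Both improve on those of Guo et al. (2021). In particular, $O(N/\epsilon^2)$ samples do not suffice.

| | Problems | Data | Upper bound | Lower bound |
|---|---|---|---|---|
| Guo et al. (2021) | arbitrary | complete | $O(\sqrt{Nk/n})$ | $\Omega(\sqrt{Nk/n})$ |
| Guo et al. (2021) | strongly monotone | complete | $\widetilde O(\sqrt{N/n})$ | $\Omega(\sqrt{N/n})$ |
| **This work** | monotone planner | complete | $O(\sqrt{N\log(eN)/n})$ | $\Omega(\sqrt{N\log(eN)/n})$ |
| **This work** | monotone planner | censored logs | $\widetilde O(\sqrt{\kappa})$ | $\Omega(\sqrt{\kappa})$ |

*Table 1. Suboptimality at constant confidence, with $n$ episodes and support size $k$. Our lower bounds hold for strongly monotone problems.*

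### 1.2 Related Works

**Learning monotone problems.** Devanur et al. (2016) proved strong monotonicity for auctions. Guo et al. (2019) used it to analyze a dominated empirical distribution, which they compared with a shaded copy of the true distribution. We use the same comparison. Guo et al. (2021) extended their result to all strongly monotone problems. Agarwal et al. (2024) introduced the online version, including censored feedback, with regret that depends on the support size. Hu and Ghuge (2026) and Zhuo and Nagarajan (2026) obtain $\widetilde O(\sqrt{NT})$ semi-bandit regret over $T$ rounds under strong monotonicity. These guarantees require complete samples or interaction.

**Offline learning and pessimism.** Pessimism reduces the data requirement to coverage of a single policy (Jin et al., 2021; Rashidinejad et al., 2021). Tabular bounds scale with the number of states, and bounds for factored models scale with the alphabet size (Uehara and Sun, 2022). Liu et al. (2025) treat combinatorial bandits whose rewards depend smoothly on the item means. The term *item-wise coverage* comes from offline assortment optimization (Han et al., 2025; Lu et al., 2026). We follow those works in planning for a lower confidence model and using monotonicity to charge errors only to the comparator. There each item has one unknown parameter, whereas here it has an arbitrary distribution.

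**Censored data.** Our estimator builds on Kaplan and Meier (1958), and its shifted products appear in Thomas and Grunkemeier (1975). Bitouzé et al. (1999) give a uniform deviation bound for the Kaplan–Meier estimator. We need a band that also adapts to the local variance. Censoring has been studied for particular tasks, including offline pricing (Bu et al., 2023) and estimation from auction winners (Cherapanamjeri et al., 2022). To our knowledge, no support-free guarantee was known for general monotone problems from censored logs.

### 1.3 Notations

We write $[N]=\{1,\dots,N\}$ and $z_+=\max\{z,0\}$, and we set $0/0=0$. The letters $c,C$ denote positive universal constants.

The squared Hellinger distance is $\mathsf H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex and subadditive over products, and $\mathsf H$ is a metric. It satisfies $\mathsf H^2\le \mathrm{TV}\le\sqrt2\,\mathsf H$ and $\mathsf H^2\le\chi^2/2$. For numbers $p,q\in[0,1]$, $\mathsf H^2(p,q)$ refers to Bernoulli laws.

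## 2 Preliminaries of Monotone Stochastic Optimization

### 2.1 Problem Setups

Item $i\in[N]$ has an outcome $X_i\in[k]$, and $X$ has an unknown product law $D$. The number of levels $k$ is arbitrary and enters none of our bounds. Write
$$S_i(\ell)=\mathbb P(X_i>\ell),\qquad p_i(\ell)=S_i(\ell)/S_i(\ell-1).$$

**Policies.** For $\ell\in[k-1]$, the *test* $(i,\ell)$ asks whether $X_i=\ell$. It may be made once, after $(i,1),\dots,(i,\ell-1)$ have all been answered "no". Continuing until $X_i$ is determined observes the item completely, and stopping earlier censors it.

A *policy* is a possibly randomized decision tree of tests whose leaves carry payoffs in $[0,1]$. Tests of different items may be interleaved. A *problem* is a known family $\Pi$ of policies. Let $R(\pi;D)$ be the expected payoff, and let $\mathrm{OPT}(D)=\sup_{\pi\in\Pi}R(\pi;D)$.

**Monotonicity.** Each item is either *increasing* (larger outcomes are better) or *decreasing* (smaller outcomes are better). We write $D\succeq Q$ if each $D_i$ stochastically dominates $Q_i$ in the direction that is better for item $i$.

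**Assumption 2.1 (Monotone planner).** There are $\alpha\in(0,1]$ and a map $\mathrm{Plan}$ from product laws to $\Pi$ such that, for all product laws $D\succeq Q$,
$$\text{(i) } \mathrm{OPT}(D)\ge \mathrm{OPT}(Q),\qquad \text{(ii) } R(\mathrm{Plan}(Q);D)\ge\alpha\,\mathrm{OPT}(Q).$$

For $\alpha=1$, condition (ii) is the strong monotonicity of Guo et al. (2021), and it implies (i).

### 2.2 Examples of the Framework

**Example 2.2 (Auctions).** List the possible values in $[0,1]$ in decreasing order, and let $X_i$ index the value of bidder $i$. The items are decreasing, and tests act as descending clocks. A truthful single-item auction is represented by any tree that computes its revenue. Myerson's auction satisfies Assumption 2.1 with $\alpha=1$ (Devanur et al., 2016).

**Example 2.3 (Capacity control).** Fare classes arrive in order. Class $i$ has fare $f_i$ and demand $X_i-1$, observed only up to the booking limit. The items are increasing, and revenue is scaled to $[0,1]$.

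Under $Q$, the optimal revenue $W_{i+1}(s)$ from the later classes is concave in the remaining capacity $s$. The optimal limit maximizes $y\mapsto f_iy+W_{i+1}(s-y)$ (Talluri and van Ryzin, 2004, Chapter 2). This function is nondecreasing up to that limit, so backward induction gives Assumption 2.1 with $\alpha=1$.

Prophet inequalities and Pandora's problem are also strongly monotone (Guo et al., 2021). Section 3 gives examples with $\alpha<1$.

### 2.3 Learning from Observational Data

The dataset has $n$ independent episodes. In episode $t$, a logging tree $\mu_t$ runs on a fresh draw $X^t\sim D$, and its tests and answers are recorded. The trees $\mu_t$ are fixed in advance. They may be unknown, randomized, different from one another, and outside $\Pi$.

Let $d_i^\pi(\ell)$ be the probability under $D$ that $\pi$ makes the test $(i,\ell)$. The expected number of such tests in the log is $n_i(\ell)=\sum_{t}d_i^{\mu_t}(\ell)$.

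**Definition 2.4 (Item-wise coverage coefficient).**
$$\kappa_i(\pi)=\max_{\ell\in[k-1]}\frac{d_i^\pi(\ell)}{\max\{n_i(\ell),1\}},\qquad \kappa(\pi)=\sum_{i=1}^N\kappa_i(\pi).$$

For instance, suppose item $i$ is completely observed in $m_i$ prescribed episodes, and $\pi$ tests it with probability $q_i$. Then $\kappa_i(\pi)\le q_i/m_i$.

We measure a learned policy by
$$\mathrm{SubOpt}(\widehat\pi)=\alpha\,\mathrm{OPT}(D)-R(\widehat\pi;D).$$

## 3 Monotone Planning with a Known Model

An approximation algorithm need not satisfy condition (ii), and Zhuo and Nagarajan (2026, Remark 3) impose a property of this kind as an extra assumption. For a broad class of problems, it can be enforced.

In a *probing problem*, each action is either a decision or a probe. A probe of a new item $i$ with cap $\tau$ returns $\min\{X_i,\tau\}$. The problem specifies the feasible transcripts of actions and outcomes, and their payoffs. The family $\Pi$ consists of all policies whose transcripts are feasible on every input.

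The problem has *free disposal* if improving the outcomes in a feasible transcript, with its actions fixed, preserves feasibility and does not lower the payoff. Examples include stochastic knapsack with fixed rewards (Dean et al., 2008) and adaptive maximization of a monotone function of the probed outcomes under constraints on the probed set.

**Proposition 3.1 (Making a planner monotone).** *A probing problem with free disposal satisfies condition (i). Moreover, let $\pi\in\Pi$ and $\eta>0$, and let $Q$ be a product law with at most $s$ atoms per item. There is a policy $\pi'\in\Pi$, executable with $\mathrm{poly}(N,s,1/\eta)$ simulations of $\pi$, such that*
$$R(\pi';D)\ge R(\pi;Q)-\eta\qquad\text{for all product laws } D\succeq Q.$$

*Proof.* See Appendix A. ∎

For these problems, our upper bounds therefore hold with any $\alpha$-approximation algorithm, at an additional loss of $\eta$.

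## 4 Learning a Policy from Data

### 4.1 Algorithm Design: Censored Logs

Let $T_i(\ell)$ count the tests $(i,\ell)$ in the log, and let $U_i(\ell)$ count those answered "no". The Kaplan–Meier estimate of $S_i(\ell)$ is $\prod_{j\le\ell}U_i(j)/T_i(j)$. We bias it in each direction by adding or removing $\theta$ records that survive every test:
$$\widehat S^{+}_{i,\theta}(\ell)=\prod_{j\le\ell}\frac{U_i(j)+\theta}{T_i(j)+\theta},\qquad 
\widehat S^{-}_{i,\theta}(\ell)=\prod_{j\le\ell}\frac{(U_i(j)-\theta)_+}{(T_i(j)-\theta)_+}.$$

> **Algorithm 1: Pessimistic Kaplan–Meier (PKM)**
>
> 1. Set $\Theta=\{2^0,2^1,\dots,2^{\lceil\log_2n\rceil}\}$ and $L=\log(7N\log_2(2n)/\delta)$.
> 2. For each item $i$ and each $\ell\in[k-1]$, set
> $$\overline S_i(\ell)=\min\Big\{1,\ \min_{\theta\in\Theta}e^{L/\theta}\widehat S^+_{i,\theta}(\ell)\Big\},\qquad \underline S_i(\ell)=\max_{\theta\in\Theta}e^{-L/\theta}\widehat S^-_{i,\theta}(\ell).$$
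> 3. Give $D_i^{\mathrm{LCB}}$ the survival function $\underline S_i$ if item $i$ is increasing, and $\overline S_i$ if it is decreasing.
> 4. Output $\widehat\pi=\mathrm{Plan}\big(\bigotimes_iD_i^{\mathrm{LCB}}\big)$.

Both bounds are nonincreasing in $\ell$, so Step 3 defines a distribution on $[k]$. They change only where a record ends. Hence each $D_i^{\mathrm{LCB}}$ has at most $n+2$ atoms and can be computed from the sorted record endpoints.

### 4.2 Algorithm Design: Complete Samples

When every episode reveals all of $X^t$, no pessimism is needed. We use the product empirical method of Guo et al. (2021).

> **Algorithm 2: Product empirical planning**
>
> Let $\widehat D_i$ be the empirical law of $X_i^1,\dots,X_i^n$, and let $\widehat D=\bigotimes_i\widehat D_i$. Output $\widehat\pi=\mathrm{Plan}(\widehat D)$.

## 5 Theoretical Analysis

### 5.1 Suboptimality Upper Bounds

**Theorem 5.1 (Suboptimality of PKM).** *Under Assumption 2.1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, simultaneously for all $\pi\in\Pi$,*
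$$\alpha R(\pi;D)-R(\widehat\pi;D)\le C\sqrt{\kappa(\pi)\,L\,\log(en)}.$$

*Proof.* See Appendix B. ∎

We make three remarks.

*First,* only the comparator needs coverage. Items and levels that it never tests may be absent from the log. If the optimal policy is poorly covered, PKM still competes with the best policy that is well covered.

*Second,* each item contributes a maximum over its levels. Treating the levels as unrelated coins would give a sum, which can be about $k$ times larger. There is also no burn-in condition and no lower bound on outcome probabilities.

*Third,* the theorem gives concrete guarantees for auctions. Let $r_i$ be the reserve of bidder $i$ in the optimal auction. Its revenue is determined by running each clock down to that bidder's reserve.

- If bidder $i$ appears in $m_i$ logged auctions that record all her bids of at least $r_i$, the revenue loss is $\widetilde O\big(\sqrt{\sum_i1/m_i}\big)$.
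- Suppose the log records only the highest value and its owner, and let $\gamma$ be the probability that all values lie below $\min_ir_i$. Then $\kappa\le N/(\gamma n)$, so $\widetilde O(N/(\gamma\epsilon^2))$ records suffice.

**Theorem 5.2 (Suboptimality with complete samples).** *Under Assumption 2.1, with probability at least $1-\delta$, the output of Algorithm 2 satisfies*
$$\mathrm{SubOpt}(\widehat\pi)\le C\sqrt{\frac{N\log(eN)+\log(1/\delta)}{n}}.$$
*The same bound holds for real-valued outcomes, with policies given by measurable payoff functions into $[0,1]$.*

*Proof.* See Appendix C. ∎

### 5.2 Minimax Lower Bounds

**Theorem 5.3 (Minimax lower bound).** *Suppose item $i$ is completely observed in $m_i\ge1$ prescribed episodes and is otherwise untested. Put*
$$\bar\kappa=\sum_i\frac1{m_i},\qquad N_{\mathrm{eff}}=\bar\kappa\min_im_i\in[1,N],$$
*so that every policy has $\kappa(\pi)\le\bar\kappa$. There is a strongly monotone problem, depending only on the ratios of the $m_i$, with the following property. For every learner there is a product law $D$ under which, with probability at least $c$,*
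$$\mathrm{OPT}(D)-R(\widehat\pi;D)\ge c\min\Big\{1,\sqrt{\bar\kappa\log(eN_{\mathrm{eff}})}\Big\}.$$

*Proof.* See Appendix D.1. ∎

Thus Theorem 5.1 is optimal up to logarithmic factors. With complete samples, the bounds match up to constants.

**Corollary 5.4 (Exact sample complexity).** *For $\epsilon,\delta\in(0,c)$, the worst-case number of complete samples needed to solve a strongly monotone problem on $N$ items to accuracy $\epsilon$, with probability $1-\delta$, is*
$$\Theta\left(\frac{N\log(eN)+\log(1/\delta)}{\epsilon^2}\right).$$

*Proof.* See Appendix D.2. ∎

These lower bounds concern the class as a whole. Particular problems can be easier.

### 5.3 Overview of Techniques

**Smoothing the confidence band.** The law $D^{\mathrm{LCB}}$ has few atoms, so it can be far from $D$ in total variation. We construct $\widetilde D$ with $D\succeq D^{\mathrm{LCB}}\succeq\widetilde D$ that is close to $D$ on the tests of the comparator.

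On a logarithmic scale, the band has width about $\sqrt{LW}$, where $W$ is an accumulated variance. Spreading this width over the levels has a Hellinger cost of about $\kappa_iL\int dW/W$, which is only logarithmic. Abrupt drops in coverage and the last covered level need separate treatment.

**Locating the logarithm.** For complete samples, we perturb $D$ just enough to dominate $\widehat D$, using a concave majorant. Its faces are distributed like the cycles of a random permutation. Each item has about $\log N$ faces longer than $n/N$, and each costs $O(1/n)$ in squared Hellinger distance. The shorter faces are bounded in total variation. The lower bound hides one independent sign at each of these $\log N$ scales.

## 6 Conclusions

Item-wise coverage of a single policy suffices to learn from censored logs in every problem with a monotone planner. The rate is independent of the support size and optimal up to logarithmic factors, and for complete samples it is determined up to constants. We leave open the exact logarithmic factor under partial coverage, as well as logging policies that adapt across episodes.

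## Appendix A: Proof of Proposition 3.1

The construction is a rollout in the sense of Bertsekas et al. (1997), applied to the outcomes that we report to $\pi$.

Draw and fix the random seed of $\pi$. The policy $\pi'$ maintains a reported transcript $z$ and takes the actions that $\pi$ prescribes for it. Let $W(z)$ be the expected payoff of continuing $\pi$ from $z$ when the unprobed items follow $Q$.

Suppose a probe returns $o$. Consider the outcomes that have positive probability under $Q$ and are no better than $o$. Report the one, $o'$, that maximizes $W(z,o')$. If there is no such outcome, report $o$ itself. This last case has probability zero when $D\succeq Q$.

The maximum is a nondecreasing function of the quality of $o$, and it is at least $W(z,o)$ on the support under $Q$. The probed item is independent of the past. Hence the conditional mean of the maximum under $D$ is at least its mean under $Q$, which is at least $W(z)$. Thus $W$ is a submartingale along the reported transcript.

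The final reported transcript is a transcript of $\pi$ on some input, so it is feasible. By free disposal, the real transcript is feasible and pays at least as much. This gives $R(\pi';D)\ge R(\pi;Q)$, and condition (i) follows.

For efficiency, estimate each of the at most $s$ values $W(z,o')$ from $O(N^2\log(2s)/\eta^2)$ simulations. By Hoeffding's inequality, the expected maximum error is at most $\eta/(2N)$. Each of the at most $N$ probes then loses at most $\eta/N$ in expectation. ∎

## Appendix B: Proof of Theorem 5.1

In Steps 1–5 we fix an item $i$ and drop its index. Write $T_\ell,U_\ell,p_\ell$ for its counts and conditional survival probabilities, and put $n_\ell=\mathbb ET_\ell$ and $u_\ell=\mathbb EU_\ell$.

We use two Chernoff bounds. If $Z$ is a sum of independent variables in $[0,b]$, then
$$\mathbb P(Z>2\mathbb EZ+bL)\le e^{-L},\qquad \mathbb P(Z<\mathbb EZ/2)\le e^{-\mathbb EZ/(8b)}.\tag{1}$$

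**Step 1: the censoring is independent.** Let $\tau_t$ be the number of tests of item $i$ that episode $t$ would make if $X_i^t$ were replaced by $k$. It depends only on the logger's seed and the other items. The real and modified runs agree until item $i$ answers "yes". Hence level $\ell$ is tested exactly when $\tau_t\ge\ell$ and $X_i^t\ge\ell$.

Let $\mathcal F_\ell$ be generated by all $\tau_t$ and all $\min\{X_i^t,\ell+1\}$. Then $T_\ell$ is $\mathcal F_{\ell-1}$-measurable, and
$$U_\ell\mid\mathcal F_{\ell-1}\sim\mathrm{Bin}(T_\ell,p_\ell).$$
In particular, $u_\ell=n_\ell p_\ell$. Moreover, $T_1\ge U_1\ge T_2\ge U_2\ge\cdots$, and each count is a sum of independent indicators over episodes.

**Step 2: the band is valid.** By Lemma E.2, $(S(\ell)/\widehat S^+_\theta(\ell))^\theta$ is a nonnegative supermartingale starting at $1$. The same holds for $(\widehat S^-_\theta(\ell)/S(\ell))^\theta$ on the levels where $S(\ell)>0$. If $S(\ell)=0$, then $\widehat S^-_\theta(\ell)=0$ almost surely.

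By Ville's maximal inequality, except with probability $2|\Theta|e^{-L}$,
$$e^{-L/\theta}\widehat S^-_\theta(\ell)\le S(\ell)\le e^{L/\theta}\widehat S^+_\theta(\ell)\qquad\text{for all }\ell\text{ and all }\theta\in\Theta.\tag{2}$$
This gives $D_i\succeq D_i^{\mathrm{LCB}}$.

**Step 3: the width of the band.** Put $c_1=54$ and $c_0=16c_1^2$. The levels with $u_\ell\ge c_0L$ form a possibly empty prefix $\{1,\dots,\ell_0\}$. If $\ell_0=k-1$, ignore all statements about later levels. For $1\le\ell\le\ell_0$, define
$$v_\ell=\frac1{u_\ell}-\frac1{n_\ell}=\frac{1-p_\ell}{u_\ell},\qquad V_\ell=\sum_{j\le\ell}v_j,\qquad W_\ell=V_\ell+\frac L{u_\ell^2}.$$
Since $n_j\le u_{j-1}$ for $j\ge2$, we have $V_\ell\le1/u_\ell$. The sequence $W_\ell$ is nondecreasing, and $n^{-2}\le W_\ell\le2/u_\ell\le1$.

We need three concentration events.

*(a) Every count with mean at least $16L$ is at least a quarter of its mean.* For each integer $a$ with $8L\le2^a\le n$, take the last count in $T_1,U_1,T_2,\dots$ with mean at least $2^a$, if there is one. By (1), it is at least $2^{a-1}$ except with probability $e^{-L}$. The claim follows because the counts are nonincreasing.

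*(b) For all $\ell\le\ell_0$,*
$$Z_\ell:=\sum_{j\le\ell}\frac{T_j-U_j}{n_ju_j}\le4W_\ell.$$
An episode gives at most one "yes" for the item. So $Z_\ell$ is a sum of independent variables in $[0,u_\ell^{-2}]$ with total mean $V_\ell$. By (1), $Z_\ell\le2W_\ell$ except with probability $e^{-L}$. Apply this to the last $\ell$ with $W_\ell\le2^a$, for each integer $a\in[-2\log_2n,0]$. The claim follows because $Z_\ell$ is nondecreasing.

*(c) $U_{\ell_0+1}\le3c_0L$.* This follows from (1), except with probability $e^{-L}$.

Together with (2), we have used at most $5\log_2n+6\le7\log_2(2n)$ events. They all hold with probability at least $1-\delta/N$, and we assume them from now on.

Let $\widehat V_\ell=\sum_{j\le\ell}(1/U_j-1/T_j)$. Telescoping gives $\widehat V_\ell\le1/U_\ell$. Events (a) and (b) give $\widehat V_\ell\le16Z_\ell\le64W_\ell$. For $\theta\le U_\ell/2$,
$$\log\frac{\widehat S^+_\theta(\ell)}{\widehat S^-_\theta(\ell)}=\sum_{j\le\ell}\int_{U_j}^{T_j}\frac{2\theta}{y^2-\theta^2}\,dy\le\frac83\theta\widehat V_\ell .$$
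Therefore both ends of (2) are within a factor
$$\exp\big(2L/\theta+\tfrac83\theta\widehat V_\ell\big)\tag{3}$$
of $S(\ell)$.

Let $\theta^*=\frac18\sqrt{L/W_\ell}$. The bounds $L/u_\ell^2\le W_\ell\le2/u_\ell$ give $1\le\theta^*\le u_\ell/8\le U_\ell/2$. Choosing $\theta\in\Theta\cap(\theta^*/2,\theta^*]$ in (3) yields
$$S(\ell)e^{-c_1\sqrt{LW_\ell}}\le\underline S(\ell)\le\overline S(\ell)\le S(\ell)e^{c_1\sqrt{LW_\ell}}\qquad(1\le\ell\le\ell_0).\tag{4}$$

We also need a bound at the next level. Put $c_2=4e^4(3c_0+2)$, and suppose $n_{\ell_0+1}>c_2L$. Choose $\theta\in\Theta\cap[L,2L)$. By (3) and $\widehat V_{\ell_0}\le1/U_{\ell_0}$,
$$e^{L/\theta}\widehat S^+_\theta(\ell_0)\le e^4S(\ell_0),$$
and this also holds when $\ell_0=0$. Events (a) and (c) then give
$$\overline S(\ell_0+1)\le e^4S(\ell_0)\,\frac{U_{\ell_0+1}+\theta}{T_{\ell_0+1}+\theta}\le S(\ell_0)\,\frac{c_2L}{n_{\ell_0+1}}.\tag{5}$$

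**Step 4: spreading the width over the levels.** Set $1/u_0=W_0=\beta_0=0$. For $1\le\ell\le\ell_0$, define
$$x_\ell=c_1v_\ell\sqrt{L/W_\ell},\qquad y_\ell=2c_1L\Big(\frac1{u_\ell}-\frac1{u_{\ell-1}}\Big),\qquad \beta_\ell=\sum_{j\le\ell}(x_j+y_j).$$
Since $\sqrt{W_\ell}\ge\sqrt L/u_\ell$,
$$\sqrt{W_\ell}-\sqrt{W_{\ell-1}}\le\frac{W_\ell-W_{\ell-1}}{\sqrt{W_\ell}}\le\frac{v_\ell}{\sqrt{W_\ell}}+2\sqrt L\Big(\frac1{u_\ell}-\frac1{u_{\ell-1}}\Big).$$
Also, $\sum_{j\le\ell}v_j/\sqrt{W_j}\le2\sqrt{V_\ell}\le 2/\sqrt{u_\ell}$. Together these give
$$c_1\sqrt{LW_\ell}\le\beta_\ell\le2c_1\sqrt{L/u_\ell}+2c_1L/u_\ell\le1.\tag{6}$$

If $0=z_0<z_1\le\dots\le z_r$, then $\sum_j(z_j-z_{j-1})/z_j\le1+\log(z_r/z_1)$. Applying this to $W_\ell$ and to $1/u_\ell$ gives
$$\mathcal E:=\sum_{\ell\le\ell_0}\Big(\frac{x_\ell^2}{v_\ell}+u_\ell y_\ell\Big)\le c_1^2L(1+2\log n)+2c_1L(1+\log n).\tag{7}$$

**Step 5: constructing a law below the estimate.** We define conditional survival probabilities $\widetilde p_\ell$. Their law $\widetilde D_i$, with survival function $\widetilde S(\ell)=\prod_{j\le\ell}\widetilde p_j$, will satisfy $D_i^{\mathrm{LCB}}\succeq\widetilde D_i$ and
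$$\sum_\ell d_i^\pi(\ell)\,\mathsf H^2(p_\ell,\widetilde p_\ell)\le C\kappa_i(\pi)L\log(en)\qquad\text{for every }\pi.\tag{8}$$
We use two consequences of Definition 2.4:
$$d_i^\pi(\ell)\le\kappa_i(\pi)\,n_\ell\quad(\ell\le\ell_0),\qquad d_i^\pi(\ell_0+1)\,p_{\ell_0+1}\le c_0L\,\kappa_i(\pi).\tag{9}$$

*Case 1: the item is increasing.* Set $\widetilde p_\ell=p_\ell e^{-x_\ell-y_\ell}$ for $\ell\le\ell_0$. Set $\widetilde p_{\ell_0+1}=0$, and $\widetilde p_\ell=p_\ell$ afterwards. By (4) and (6), $\widetilde S\le\underline S$, which is the required dominance.

Lemma E.3 gives
$$n_\ell\,\mathsf H^2(p_\ell,\widetilde p_\ell)\le4x_\ell^2/v_\ell+6u_\ell y_\ell\qquad(\ell\le\ell_0).$$
At level $\ell_0+1$ we use $\mathsf H^2(p,0)\le p$, and later levels contribute nothing. Now (7) and (9) give (8).

*Case 2: the item is decreasing.* Here we raise $p_\ell$, but it cannot exceed $1$. Any excess is carried to later levels. For $\ell\le\ell_0$, put $h_\ell=-\log p_\ell$ and
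$$g_0=0,\qquad g_\ell=\min\{\beta_\ell,\ g_{\ell-1}+h_\ell\},\qquad \widetilde p_\ell=p_\ell e^{g_\ell-g_{\ell-1}}\le1.$$
Set $\widetilde p_{\ell_0+1}=\min\{1,c_2L/n_{\ell_0+1}\}$, and $\widetilde p_\ell=1$ afterwards.

For $\ell\le\ell_0$ we have $\widetilde S(\ell)=\min\{S(\ell)e^{\beta_\ell},\widetilde S(\ell-1)\}$. Since $\overline S$ is nonincreasing, (4), (6) and induction give $\widetilde S(\ell)\ge\overline S(\ell)$. This extends to all later levels by (5), the bound $\widetilde S(\ell_0)\ge S(\ell_0)$, and monotonicity of $\overline S$. The required dominance follows.

To bound the cost, let
$$a_\ell=\min\{x_\ell,h_\ell\},\qquad b_\ell=g_\ell-g_{\ell-1}-a_\ell.$$
Since $g_{\ell-1}\le\beta_{\ell-1}$, we have $b_\ell\ge0$. Since $g_\ell\le\beta_\ell$, the partial sums of $b_\ell$ are at most those of $x_\ell+y_\ell-a_\ell$. As $u_\ell$ is nonincreasing, summation by parts gives
$$\sum_{\ell\le\ell_0}u_\ell b_\ell\le\sum_{\ell\le\ell_0}u_\ell\big((x_\ell-h_\ell)_++y_\ell\big)\le\mathcal E.$$
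The last step uses $(x-h)_+\le x^2/h$ and $h_\ell\ge1-p_\ell=u_\ell v_\ell$. If $p_\ell=1$, then $x_\ell=0$ and that term vanishes. Lemma E.3 now gives
$$\sum_{\ell\le\ell_0}n_\ell\,\mathsf H^2(p_\ell,\widetilde p_\ell)\le\sum_{\ell\le\ell_0}\big(4a_\ell^2/v_\ell+6u_\ell b_\ell\big)\le10\,\mathcal E.$$

Level $\ell_0+1$ contributes at most $c_2L\kappa_i(\pi)$ to (8), because $\mathsf H^2(p,\widetilde p)\le\max\{p,\widetilde p\}$. The later levels contribute at most $\sum_{\ell>\ell_0+1}d_i^\pi(\ell)(1-p_\ell)$. This is the probability that $\pi$ receives a "yes" beyond level $\ell_0+1$, which is at most $d_i^\pi(\ell_0+1)p_{\ell_0+1}$. Again (7) and (9) give (8).

**Step 6: finishing the proof.** With probability at least $1-\delta$, the preceding events hold for every item, so $D\succeq D^{\mathrm{LCB}}\succeq\widetilde D$. By Assumption 2.1, for every $\pi\in\Pi$,
$$R(\widehat\pi;D)\ge\alpha\,\mathrm{OPT}(D^{\mathrm{LCB}})\ge\alpha\,\mathrm{OPT}(\widetilde D)\ge\alpha R(\pi;\widetilde D).$$
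Lemma E.1 and (8) give $R(\pi;\widetilde D)\ge R(\pi;D)-C\sqrt{\kappa(\pi)L\log(en)}$. ∎

## Appendix C: Proof of Theorem 5.2

Reversing orders where necessary, assume that all items are increasing. Put $m=n+1$, $t=\log(3/\delta)$ and $M=N+t$. We may assume $m\ge256M$, since otherwise the bound is trivial.

For any product law $D'\succeq\widehat D$, even one that depends on the data, condition (ii) gives
$$R(\widehat\pi;D)\ge\alpha\,\mathrm{OPT}(\widehat D)-\mathrm{TV}(D,D').\tag{10}$$

**Step 1: the empirical optimum.** Fix a policy $\pi$ within $1/n$ of optimal for $D$. Reorder the samples of each item by its own permutation, and average the payoff of $\pi$ over the resulting $n$ vectors. For fixed permutations, this is a mean of $n$ independent variables with expectation $R(\pi;D)$. Its average over all permutations is $R(\pi;\widehat D)$.

Applying Jensen's inequality to the moment generating function, as in Hoeffding (1963), shows that with probability at least $1-\delta/3$,
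$$\mathrm{OPT}(\widehat D)\ge\mathrm{OPT}(D)-1/n-\sqrt{t/(2n)}.\tag{11}$$

**Step 2: a law that dominates the sample.** For item $i$, write the sorted samples as $F_i^{-1}(\xi_1),\dots,F_i^{-1}(\xi_n)$, where $F_i^{-1}$ is the quantile function of $D_i$. The uniform order statistics can be represented as
$$\xi_j=\frac{e_1+\dots+e_j}{e_1+\dots+e_m}\qquad(0\le j\le m),$$
where the $e_j$ are independent standard exponentials, also independent across items.

Let $\varphi$ be the least concave majorant of the points $(j/m,\xi_j)$. It is increasing. Let $V$ be uniform on $[0,1]$, and let $P_i$ be the law of $\varphi(V)$. Set $V'=\varphi(V)$ if $V\ge1/m$, and $V'=\xi_n$ otherwise.

When $V\in[j/m,(j+1)/m)$ with $j\in[n]$, we have $V'\ge\xi_j$. Hence $V'$ dominates the uniform law on $\{\xi_1,\dots,\xi_n\}$. The law $D_i'$ of $F_i^{-1}(V')$ therefore dominates $\widehat D_i$, and
$$\mathrm{TV}(D,D')\le \frac Nm+\mathrm{TV}\Big(\mathrm{Unif}[0,1]^N,\bigotimes_iP_i\Big).\tag{12}$$

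**Step 3: the faces of the majorant.** Suppose a linear piece (face) $f$ of $\varphi$ spans $\ell_f$ increments $e_j$ with sum $\Gamma_f$. Then $P_i$ spreads mass $\ell_f/m$ uniformly over an interval whose length is proportional to $\Gamma_f$. Groeneboom and Pyke (1983) studied the asymptotics of such faces. We need exponential moments.

Call a face *long* if $\ell_f>m/M$, and *short* otherwise. Put
$$A_i=\sum_{f\text{ long}}\big(\sqrt{\Gamma_f}-\sqrt{\ell_f}\big)^2,\qquad B_i=\sum_{f\text{ short}}|\Gamma_f-\ell_f|.$$

Let $\Gamma\sim\mathrm{Gamma}(\ell,1)$. The Chernoff bound and the inequality $x-1-\log x\ge(\sqrt x-1)^2$ give $\mathbb P((\sqrt\Gamma-\sqrt\ell)^2>z)\le2e^{-z}$. Thus $\mathbb Ee^{(\sqrt\Gamma-\sqrt\ell)^2/2}\le3$, and Lemma E.4 yields
$$\mathbb Ee^{A_i/2}\le\exp\Big(\sum_{m/M<\ell\le m}\frac2\ell\Big)\le e^{2+2\log M}.$$

Next, $\mathbb Ee^{s(\Gamma-\ell)}\le e^{\ell s^2}$ for $|s|\le1/2$, so $\mathbb Ee^{|\Gamma-\ell|/(2\sqrt\ell)}\le3$. Put $\lambda=\frac12\sqrt{M/m}$. For $\ell\le m/M$, convexity gives $\mathbb Ee^{\lambda|\Gamma-\ell|}\le1+4\lambda\sqrt\ell$. Lemma E.4 yields
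$$\mathbb Ee^{\lambda B_i}\le\exp\Big(\sum_{\ell\le m/M}\frac{4\lambda}{\sqrt\ell}\Big)\le e^4.$$

The items are independent, and $N\log M\le N\log N+t$. By Markov's inequality, with probability at least $1-2\delta/3$,
$$\sum_iA_i\le4N\log(eN)+6t,\qquad \sum_iB_i\le\frac{4N+t}{\lambda}\le8\sqrt{Mm}\le \frac m2.\tag{13}$$

**Step 4: finishing the proof.** Let $w_f=\ell_f$ on long faces and $w_f=\Gamma_f$ on short faces. By (13), $\sum_fw_f\ge m/2$. Let $P_i^\circ$ spread mass proportional to $w_f$ uniformly over the interval of face $f$.

In any norm, $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Apply this in the $1$-norm to $(\ell_f)$ and $(w_f)$, and in the $2$-norm to $(\sqrt{w_f})$ and $(\sqrt{\Gamma_f})$. We obtain
$$\mathrm{TV}(P_i,P_i^\circ)\le B_i/m,\qquad \mathsf H^2(P_i^\circ,\mathrm{Unif}[0,1])\le4A_i/m.$$
Hence (12) gives
$$\mathrm{TV}(D,D')\le\frac Nm+\frac1m\sum_iB_i+\sqrt{\frac8m\sum_iA_i}.$$
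Combining this with (10), (11) and (13) proves the theorem. The argument uses only quantile functions, so it also covers real-valued outcomes. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.3

**Step 1: the hard instances.** Put $J=1+\lfloor\log_4N_{\mathrm{eff}}\rfloor$ and $k=J+1$, and let all items be increasing. Define
$$s_j=4^{-j},\qquad \omega_i=\frac1{\bar\kappa m_i},\qquad w_{ij}=\sqrt{\frac{\omega_i}{Js_j}},\qquad \varepsilon=c_*\min\{1,\sqrt{\bar\kappa J}\},$$
where $c_*=1/2560$. Then $\sum_i\omega_i=1$, $\omega_i\le1/N_{\mathrm{eff}}$ and $s_J\ge1/(4N_{\mathrm{eff}})$. It follows that $w_{ij}\le2$ and $\sum_{j'\le j}w_{ij'}\le2w_{ij}$.

For $\sigma\in[-1,1]^{N\times J}$, define the product law $D_\sigma$ by
$$\mathbb P(X_i>j)=s_j(1+\varepsilon\sigma_{ij}w_{ij}),\qquad j\in[J].$$
For $0\le j\le J$, the outcome $j+1$ has probability at least $s_j/2$. Changing $\sigma_{ij}$ affects only the outcomes $j$ and $j+1$. The bound $\mathsf H^2\le\chi^2/2$ therefore gives
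$$\mathsf H^2(D_{\sigma,i},D_{\sigma',i})\le\frac{5\varepsilon^2\omega_i}{2J}\sum_j(\sigma_{ij}-\sigma'_{ij})^2.\tag{14}$$

For $I\subseteq[N]\times[J]$, put
$$Z_I(x)=\sum_{(i,j)\in I}w_{ij}\big(\mathbf 1\{x_i>j\}-s_j\big),\qquad \psi(z)=\min\Big\{1,\Big(\frac12+\frac z{16}\Big)_+\Big\}.$$
The policy $\pi_I$ observes all items and receives
$$\tfrac12+\tfrac12\big(\psi(Z_I(x))-\mathbb E_{D_0}\psi(Z_I)\big)\in[0,1].$$
Let $\Pi$ consist of these policies. Every payoff is nondecreasing in $x$, so the problem is strongly monotone.

Every policy has value $1/2$ under $D_0$. By (14) and $\mathrm{TV}\le\sqrt2\,\mathsf H$,
$$\Big|R(\pi;D_\sigma)-\frac12\Big|\le\varepsilon\Big(\frac5J\sum_{i,j}\omega_i\sigma_{ij}^2\Big)^{1/2}\le\sqrt5\,\varepsilon\qquad(\pi\in\Pi).\tag{15}$$
From now on, $\sigma$ is uniform on $\{\pm1\}^{N\times J}$.

**Step 2: the optimal value.** Let $I=\{(i,j):\sigma_{ij}=1\}$, and consider $D_{r\sigma}$ for $r\in[0,1]$. Then
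$$\frac{d}{dr}\mathbb E\,\psi(Z_I)=\sum_{i,j}\varepsilon\sigma_{ij}w_{ij}s_j\;\mathbb E\Big[\psi(Z_I)\big|_{x_i=j+1}-\psi(Z_I)\big|_{x_i=j}\Big].$$
The terms outside $I$ vanish.

Let $Z_I^{-i}$ be $Z_I$ without the terms of item $i$. Its mean is at most $\varepsilon$ in absolute value. Its variance is at most
$$\sum_{i',j}(2w_{i'j})^2(1+2\varepsilon)s_j=4(1+2\varepsilon).$$
Its second moment is thus at most $5$, and $|Z_I^{-i}|\le4$ with probability at least $1/2$.

Item $i$ contributes at most $4$ to $Z_I$ in absolute value, and $\psi$ is linear on $[-8,8]$. For $(i,j)\in I$, the expectation in the derivative is therefore at least $w_{ij}/32$. Integrating over $r$ and then averaging over $\sigma$ gives
$$\mathrm{OPT}(D_\sigma)\ge\frac12+\frac\varepsilon{64}\sum_{(i,j)\in I}\frac{\omega_i}J,\qquad \mathbb E\,\mathrm{OPT}(D_\sigma)\ge\frac12+\frac\varepsilon{128}.$$

**Step 3: the value of a learner.** Given the data, the rows of $\sigma$ are independent, and $R(\pi;D_\sigma)$ is affine in each row. The conditional expected value of $\widehat\pi$ is therefore $R(\widehat\pi;D_{\bar\sigma})$, where $\bar\sigma$ is the posterior mean.

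Let $P_\pm$ be the laws of the data given $\sigma_{ij}=\pm1$. Convexity and subadditivity of $\mathsf H^2$, together with (14), give
$$\mathbb E\,\bar\sigma_{ij}^2=\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le2\,\mathsf H^2(P_+,P_-)\le\frac{20\,m_i\varepsilon^2\omega_i}J\le20c_*^2.$$
By (15) and Jensen's inequality,
$$\mathbb E\,R(\widehat\pi;D_\sigma)\le\frac12+10c_*\varepsilon=\frac12+\frac\varepsilon{256}.$$

**Step 4: finishing the proof.** The suboptimality has mean at least $\varepsilon/256$. By (15), it never exceeds $5\varepsilon$. It therefore exceeds $\varepsilon/512$ with probability at least $1/2560$, and the same holds for some fixed $\sigma$. Finally, $J\ge\log(eN_{\mathrm{eff}})/3$. ∎

### D.2 Proof of Corollary 5.4

Theorem 5.2 gives the upper bound. Theorem 5.3 with all $m_i=n$ gives $n=\Omega(N\log(eN)/\epsilon^2)$.

For the confidence term, take $k=2$ and two policies with payoffs $1/2$ and $\mathbf 1\{x_1=2\}$. This problem is strongly monotone. Consider two laws that differ only in having $\mathbb P(X_1=2)=\frac12\pm3\epsilon$. No policy or mixture of policies is $\epsilon$-optimal for both. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-Cn\epsilon^2}$, so $n=\Omega(\log(1/\delta)/\epsilon^2)$. ∎

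## Appendix E: Technical Lemmas

The first lemma is a form of the Hellinger chain rule (see Jayram, 2009). We give a direct proof.

**Lemma E.1 (Change of measure).** *Let $\widetilde D$ be the product law with conditional survival probabilities $\widetilde p_i(\ell)$. For any policy $\pi$,*
$$|R(\pi;D)-R(\pi;\widetilde D)|\le6\sqrt A,\qquad A=\sum_{i,\ell}d_i^\pi(\ell)\,\mathsf H^2\big(p_i(\ell),\widetilde p_i(\ell)\big).$$

*Proof.* Run $\pi$ under $D$. Let $r_s$ be the ratio of the conditional probabilities of the $s$-th answer under $\widetilde D$ and under $D$, with $r_s=1$ after the policy stops. Put $\zeta_s=\sqrt{r_s}-1$.

If $\mathsf H_s^2$ is the squared Hellinger distance of the $s$-th test, then $\zeta_s$ has conditional mean $-\mathsf H_s^2$ and conditional second moment at most $2\mathsf H_s^2$. Hence
$$\mathbb E\sum_s\zeta_s^2\le2A,\qquad \mathbb E\Big|\sum_s\zeta_s\Big|\le A+\sqrt{2A}.$$

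If all $\zeta_s\ge-1/2$, then $\log(1+\zeta_s)\ge\zeta_s-\zeta_s^2$ for every $s$. Otherwise $4\sum_s\zeta_s^2\ge1$. In both cases,
$$\Big(1-\prod_s(1+\zeta_s)\Big)_+\le\Big|\sum_s\zeta_s\Big|+4\sum_s\zeta_s^2.$$

Since $(1-z^2)_+\le2(1-z)_+$ for $z\ge0$, the two transcript laws have total variation
$$\mathbb E\Big(1-\prod_sr_s\Big)_+\le2\sqrt{2A}+18A.$$
This is at most $6\sqrt A$ when $\sqrt A\le1/6$. Otherwise the claim is trivial. ∎

**Lemma E.2 (Binomial moments).** *If $U\sim\mathrm{Bin}(T,p)$ and $\theta$ is a positive integer, then*
$$p^\theta\,\mathbb E\Big(\frac{T+\theta}{U+\theta}\Big)^\theta\le1,\qquad \mathbb E\Big(\frac{(U-\theta)_+}{(T-\theta)_+}\Big)^\theta\le p^\theta.$$

*Proof.* The ratio $(T+a)/(U+a)$ is nonincreasing in $a>0$. So the first expression is at most
$$p^\theta\,\mathbb E\prod_{a=1}^\theta\frac{T+a}{U+a}=\sum_{u=0}^T\binom{T+\theta}{u+\theta}p^{u+\theta}(1-p)^{T-u}\le1.$$
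The second expression is zero if $T\le\theta$. Otherwise it is at most $\mathbb E\binom U\theta/\binom T\theta=p^\theta$. ∎

**Lemma E.3 (Perturbing a coin).** *Let $p\in(0,1]$ and $a,b\ge0$ with $a+b\le1$, where $a=0$ if $p=1$. If $\widetilde p=pe^{\pm(a+b)}\le1$, then*
$$\mathsf H^2(p,\widetilde p)\le\frac{4pa^2}{1-p}+6pb.$$

*Proof.* Let $p'=pe^{\pm a}$, with the same sign. Since $|p'-p|\le2pa$, the $\chi^2$ bound gives $\mathsf H^2(p,p')\le2pa^2/(1-p)$. Also, $\mathsf H^2(p',\widetilde p)\le|p'-\widetilde p|\le3pb$. The triangle inequality for $\mathsf H$ completes the proof. ∎

**Lemma E.4 (Faces of a concave majorant).** *Let $e_1,\dots,e_m$ be independent standard exponentials. Let $(\ell_f,\Gamma_f)$ be the lengths and increments of the faces of the least concave majorant of their partial sums. For any nonnegative function $G$,*
$$\mathbb E\exp\Big(\sum_fG(\ell_f,\Gamma_f)\Big)\le\exp\Big(\sum_{\ell=1}^m\frac{g(\ell)}\ell\Big),\qquad g(\ell)=\mathbb Ee^{G(\ell,\,e_1+\dots+e_\ell)}-1.$$

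*Proof.* We use the following classical identity (Sparre Andersen, 1954; see Abramson and Pitman, 2011). For i.i.d. increments with a density, the multiset $\{(\ell_f,\Gamma_f)\}$ has the same law as $\{(|\mathcal C|,\sum_{j\in \mathcal C}e_j)\}$, where $\mathcal C$ ranges over the cycles of an independent uniform permutation of $[m]$.

The left side therefore equals $\mathbb E\prod_{\mathcal C}(1+g(|\mathcal C|))$. The expected number of ordered tuples of distinct cycles with lengths $\ell_1,\dots,\ell_r$ is $\prod_j\ell_j^{-1}$ if $\sum_j\ell_j\le m$, and zero otherwise. Expanding the product gives
$$\sum_{r\ge0}\frac1{r!}\sum_{\ell_1+\dots+\ell_r\le m}\ \prod_{j=1}^r\frac{g(\ell_j)}{\ell_j}\le\exp\Big(\sum_{\ell=1}^m\frac{g(\ell)}\ell\Big).\qquad∎$$
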